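# How Fast Can the Noise Grow? Sharp Tail Exponents in Decentralized Stochastic Optimization with Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability (HP) guarantees for decentralized SGD with gradient tracking (GT-DSGD) were recently obtained under a relaxed sub-Gaussian condition. It lets the logarithm of the noise moment-generating function grow linearly with the gradient norm, provided that the growth is damped by a power of the step-size. We ask how much *undamped* growth the method tolerates, and determine its worst-case tail for every growth law $\rho\|\nabla f\|^q$.

For $q<2$ no damping is needed. With $n$ agents and $T$ iterations, confidence $1-\delta$ then costs only an additive, dimension-free term $\mathcal O\big(\frac{\log(1/\delta)}{nT}\big)$. At $q=2$ there is a phase transition, governed by a network-average noise-to-gradient ratio $\gamma$. For non-convex costs, the tail exponent is of order $nT$ if $\gamma<1$, $(nT)^{3/4}$ if $\gamma=1$, and $\sqrt{nT}\log T$ if $\gamma>1$, where we also find the exact constant. For $q>2$ it is of order $\sqrt{nT}$. For Polyak-Łojasiewicz (PŁ) costs, the exponent is $\Theta(T^\beta)$ with an explicit $\beta\in(0,1]$ when $q\le2$, while for $q>2$ the method can diverge with positive probability. The upper and lower bounds match on every network.

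## 1 Introduction

In decentralized optimization, $n\ge2$ agents exchange information with their neighbours to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i\in[n]}f_i(x)\Big\},\tag{1}$$

where agent $i$ sees only noisy gradients of $f_i$. Gradient tracking lets them do so without a bound on how much the local costs differ. Armacki, Cai and Sayed [1] gave the first guarantees for a single run of the resulting method, GT-DSGD, with logarithmic dependence on the failure probability. They assume that the noise $z_i^t$ of agent $i$ at its model $x_i^t$ satisfies

$$\mathbb E_t\exp\big(\|z_i^t\|^2/\sigma_i^2\big)\le\exp\big(1+\alpha_t^{2+\varepsilon}\rho\|\nabla f(x_i^t)\|\big),\tag{2}$$

where $\alpha_t$ is the step-size and $\varepsilon>0$.

The factor $\alpha_t^{2+\varepsilon}$ makes the permitted growth vanish as the horizon increases, although a sampling mechanism has no reason to depend on the step-size. It is presented in [1, Remark 1] as a price of working with moment-generating functions (MGFs). This suggests a question:

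*With no help from the step-size, how fast can the noise MGF grow before the tails of GT-DSGD deteriorate, and what do they become afterwards?*

We measure tails by their *exponent*: minus the logarithm of the worst-case probability that the error exceeds a fixed level. Table 1 gives the answer.

**Table 1.** Tail exponents when the log-MGF grows as $\rho\|\nabla f\|^q$. For $q=2$, $\gamma=\frac{\sqrt\rho}{n}\sum_i\sigma_i$. The step-size is $a\sqrt{n/T}$ for non-convex costs. It is $\frac a{\mu(t+t_0)}$, $a\ge1$, for PŁ costs with condition number $\kappa$. The first row is one-sided, and the others are tight.

| Work | Growth | Non-convex | PŁ (order in $T$) |
|---|---|---|---|
| [1] | $q=1$, damped | at least $\sqrt{nT}$ | at least $T$ (for $a\ge6$) |
| This work | $q<2$ | $nT$ | $T$ |
| This work | $q=2$, $\gamma<1$ | $nT$ | $T^{\min\{1,\,2a/(1+2a\gamma)\}}$ |
| This work | $q=2$, $\gamma=1$ | $(nT)^{3/4}$ | $T^{2a/(1+2a)}$ |
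| This work | $q=2$, $\gamma>1$ | $\sqrt{nT}\log T$ | $T^{2a/(1+2a+2a\kappa(\gamma-1))}$ |
| This work | $q>2$ | $\sqrt{nT}$ | bounded |

### 1.1 Literature Review

**Centralized HP Results.** Under sub-Gaussian noise, HP rates for non-convex SGD appear in [2, 3], and the confidence term can be made additive [3]. Wu [4] allows noise moments that grow with the distance travelled or with the optimality gap, and obtains bounds containing a term polynomial in $1/\delta$. Tail exponents are studied in [5] for strongly convex costs, and in [6] for non-convex costs, where the result for vanilla SGD requires bounded noise and gradients.

Multiplicative noise is known to produce heavy tails in linear recursions [7] and in SGD on least squares [8]. It also obstructs logarithmic confidence under interpolation [9]. The closest result to our threshold is due to Chen, Maguluri and Zubeldia [10]. For contractive stochastic approximation with almost surely bounded multiplicative noise, they show that Weibull-type tails appear once the noise can overcome the contraction. Our setting has no contraction, has unbounded noise, and includes a network.

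**Decentralized MSE Results.** Mean-squared error (MSE) rates with linear speed-up for GT-DSGD are established in [11]. Their network dependence is sharpened in [12, 13, 14]. These bounds imply only polynomially decaying tails.

**Decentralized HP Results.** DSGD is analyzed under sub-Gaussian noise in [15] and, with clipping, under heavy-tailed noise in [16]. Heavy tails of its stationary law are studied in [17]. To our knowledge, (2) is the only gradient-dependent condition under which logarithmic confidence has been shown for GT-DSGD, and no tail lower bounds were known under conditions of this form.

### 1.2 Contributions

1. We remove the step-size from (2) and allow all growth below a sharp threshold (Theorems 1 and 3). The bounds improve on [1] even under (2): the factor $\log d$ disappears, and the non-convex confidence term drops from $\frac{\log(1/\delta)}{\sqrt{nT}}$ to $\frac{\log(1/\delta)}{nT}$.
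2. For non-convex costs we find four regimes, with matching bounds in each (Theorem 2). Above the threshold we compute the leading constant, which does not depend on the network.
3. For PŁ costs we find the exact order of the exponent for $q\le2$, and show that convergence can fail for $q>2$ (Theorem 4).

**Technical Challenges and Novelty.** Treating the noise as sub-Gaussian with a gradient-dependent parameter cannot locate the threshold, since the resulting bound is quartic in the gradient while the descent is quadratic. Lemma 1 shows that, over a wide range of arguments, the MGF is essentially at most that of a *bounded* symmetric variable. We pair this with a Lyapunov function that gives up an arbitrarily small fraction of the descent to the network. Any fixed loss would shift the threshold and hide the critical regime.

**Paper Organization.** Sections 2 and 3 describe the problem and the method, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

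**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Bold letters stack the agents' vectors, bars denote their averages, and $\|\mathbf v\|_n^2=\frac1n\sum_i\|v_i\|^2$. Matrices of size $n\times n$ act blockwise on stacked vectors, and $J=\frac1n\mathbf 1\mathbf 1^\top$.

## 2 Problem Setup

The conditions on the network and the costs follow [1].

**Assumption 1.** The weight matrix $W$ is doubly stochastic and $\lambda=\|W-J\|<1$. We set $p=1-\lambda$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.

**Assumption 3** (used only for PŁ costs). For some $\mu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$. We set $\kappa=L/\mu$.

At time $t$, agent $i$ observes $g_i^t=\nabla f_i(x_i^t)+z_i^t$. Let $\mathcal F_t$ be the history before this observation, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 4.** Given $\mathcal F_t$, the vectors $z_1^t,\dots,z_n^t$ are independent and zero-mean. For some $q,\rho,\sigma_1,\dots,\sigma_n>0$,
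$$\mathbb E_t\exp\big(\|z_i^t\|^2/\sigma_i^2\big)\le\exp\big(1+\rho\|\nabla f(x_i^t)\|^q\big).$$

Condition (2) with $\alpha_t\le1$ is a special case, as is ordinary sub-Gaussian noise. Define
$$\sigma=\frac1n\sum_i\sigma_i,\qquad\gamma=\sqrt{\rho\sigma^q},\qquad\omega=\frac{\max_i\sigma_i}{\min_i\sigma_i}.$$
We call the noise *subcritical* if $q<2$, or if $q=2$ and $\gamma<1$. Set $\gamma_0=\frac12$ for $q<2$ and $\gamma_0=\max\{\gamma,\frac12\}$ for $q=2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(q,\gamma,\omega)$ and may change between lines.

## 3 The Gradient Tracking Method

The agents start from a common deterministic model $x^1$, set $\mathbf y^0=\mathbf g^0=0$, and iterate

$$\mathbf y^t=W(\mathbf y^{t-1}+\mathbf g^t-\mathbf g^{t-1}),\qquad\mathbf x^{t+1}=W(\mathbf x^t-\alpha_t\mathbf y^t).\tag{3}$$

Averaging gives $\bar y^t=\bar g^t$ and $\bar x^{t+1}=\bar x^t-\alpha_t\bar g^t$. Throughout, the step-sizes are deterministic and non-increasing, with $0<\alpha_tL\le p^2/28$.

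We fix $\Delta>0$ and $\zeta\ge0$ such that $f(x^1)-f^\star\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x^1)-\nabla f(x^1)\|^2\le\zeta^2$. The two error measures are
$$G_T=\frac1{nT}\sum_{t\in[T]}\sum_{i\in[n]}\|\nabla f(x_i^t)\|^2,\qquad Q_T=\frac1n\sum_{i\in[n]}\big(f(x_i^{T+1})-f^\star\big).$$

An *instance* is a choice of dimension, costs, initial model and noise that satisfies these conditions for the given $W$ and parameters. For $\epsilon>0$, the tail exponents are
$$I_T(\epsilon)=-\log\sup\mathbb P(G_T>\epsilon),\qquad I_T^{\rm PL}(\epsilon)=-\log\sup\mathbb P(Q_T>\epsilon).$$
The suprema are over instances, separately for each $T$. The second is restricted by Assumption 3.

## 4 Main Results

### 4.1 Preliminaries

Dividing the costs and the noise by $\sigma$, and multiplying the step-sizes by $\sigma$, leaves the models unchanged and replaces $\rho$ by $\gamma^2$. In this subsection and in the Appendix we therefore take $\sigma=1$, so that $\sigma_i\in[1/\omega,\omega]$.

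**Lemma 1.** Let $Z$ be a zero-mean vector with $\mathbb E\exp(\|Z\|^2/\varsigma^2)\le\exp(s^2/\varsigma^2)$, where $s\ge\varsigma>0$. Then:

1. $\log\mathbb Ee^{u\|Z\|^2}\le us^2$ for $0\le u\le\varsigma^{-2}$.
2. $\log\mathbb Ee^{\langle v,Z\rangle}\le\frac34s^2\|v\|^2$ for all $v$.
3. $\log\mathbb Ee^{\langle v,Z\rangle}\le\log\cosh(s\|v\|)+\varsigma^2\|v\|/s$ for $\|v\|\le2s/\varsigma^2$.
4. If $Z_1,\dots,Z_n$ are independent vectors of this kind, with parameters $(s_i,\varsigma_i)$, and $\bar s^2=\frac1n\sum_is_i^2$, then $\mathbb E\exp\big(\frac{n\|\bar Z\|^2}{12\bar s^2}\big)\le e$.

**Remark 1.** The bound in part 2 vanishes at $v=0$, unlike the one in [1, Lemma 1], whose additive term motivates the damping in (2). Part 3 is the estimate that detects the threshold. Part 4 is a form of classical dimension-free concentration [18], which we prove for completeness.

Let $\nabla\mathbf f(x)$ stack the vectors $\nabla f_i(x)$, and define
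$$\mathbf e^t=(I-J)\mathbf x^t,\qquad\mathbf d^t=\mathbf y^{t-1}-\mathbf g^{t-1}+(I-J)\nabla\mathbf f(\bar x^t).$$
We track the $\mathcal F_t$-measurable scalars
$$F_t=f(\bar x^t)-f^\star,\quad h_t=\|\nabla f(\bar x^t)\|,\quad E_t=L\|\mathbf e^t\|_n+\tfrac{2\alpha_tL}p\|\mathbf d^t\|_n,\quad\Gamma_t=h_t^2+E_t^2.$$

**Lemma 2.** We have $E_1\le2\alpha_1L\zeta/p$ and

$$E_{t+1}\le\big(1-\tfrac p4\big)E_t+\tfrac{7\alpha_tL}p\big(\|\mathbf z^t\|_n+h_t\big).\tag{4}$$

For deterministic weights $A_t\ge0$, let
$$\Phi_t=F_t+A_tE_t^2,\qquad\chi_t=\frac{400\alpha_tL^2A_{t+1}}{p^3},\qquad\eta_t=\frac{\alpha_tL}n+\chi_t.$$
We call the weights and a slack $\nu_t$ *admissible* at time $t$ if

$$A_t-\big(1-\tfrac p4\big)A_{t+1}\ge\frac{2\alpha_t}{\nu_t},\qquad\max\{\alpha_tL,\chi_t\}\le\nu_t\le\nu_0,\tag{5}$$

where $\nu_0\le1/(8\omega^2)$ is a sufficiently small constant. For $\mathcal F_t$-measurable $\theta>0$, define
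$$\Lambda_t(\theta)=\frac1n\log\mathbb E_t\exp\Big(\frac{n\theta}{\alpha_t}(\Phi_{t+1}-\Phi_t)\Big).$$

**Lemma 3.** Assume (5) and $\theta\le\iota\le\frac12$. Let $s_i>0$ be $\mathcal F_t$-measurable with $s_i^2\ge\sigma_i^2(1+\gamma^2\|\nabla f(x_i^t)\|^q)$, and let $\bar s^2=\frac1n\sum_is_i^2$. Then
$$\Lambda_t(\theta)\le-\theta(1-4\nu_t)h_t^2-\theta E_t^2/\nu_t+\mathcal L+\mathcal Q,$$
where the noise terms satisfy the following.

(a) $\mathcal L\le2\theta^2h_t^2\bar s^2$.

(b) $\mathcal L\le\frac1n\sum_i\big[(1-\iota)\log\cosh\frac{\theta h_ts_i}{1-\iota}+\frac{\theta h_t\sigma_i^2}{s_i}\big]$, if $\theta h_t\sigma_i^2\le s_i$ for all $i$.

(c) $\mathcal Q\le3\theta\nu_t\bar s^2$. If $48\nu_t\bar s^2\le1$, then also $\mathcal Q\le24\theta\eta_t\bar s^2$.

For $q\le2$, let $H(u)=\frac1n\sum_i\log\cosh(\gamma_0\sigma_iu)$.

**Lemma 4.** Let $q\le2$ and assume (5). There is a constant $\theta_0\in(0,\frac12]$ such that the following hold for $\theta\le\theta_0$, with $D_t=-(1-C\nu_t)h_t^2-\frac{E_t^2}{2\nu_t}+C\eta_t$:

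$$\Lambda_t(\theta)\le\theta D_t+C\theta^2h_t^2(1+\Gamma_t),\tag{6}$$

$$\Lambda_t(\theta)\le\theta D_t+(1-\iota)H\Big(\frac{\theta h_t^2}{1-\iota}\Big)+C\theta\qquad\big(\theta\le\iota\le\tfrac12\big),\tag{7}$$

$$\Lambda_t(\theta)\le\theta\big[(\gamma_0-1+C\nu_t)h_t^2-2E_t^2+C\eta_t\big]-c\min\{\theta h_t^2,1\}.\tag{8}$$

### 4.2 Non-convex Costs

Here the step-size is fixed, $\alpha_t\equiv\alpha$. The first result holds at every horizon and confidence level.

**Theorem 1.** Let Assumptions 1, 2 and 4 hold with subcritical noise, and let $\alpha L\le cp^2$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$G_T\le C\Big(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}n+\frac{\sigma^2\log(1/\delta)}{nT}+\frac{\alpha^2L^2\sigma^2}{p^4}+\frac{\alpha^2L^2\zeta^2}{p^3T}\Big).$$

**Remark 2.** With $\alpha=\min\{\sqrt{n/T},cp^2/L\}$, the leading term is $(\Delta+L\sigma^2)/\sqrt{nT}$, which involves neither $\delta$ nor $d$. The transient time is $\mathcal O(n^3/p^8)$, as in [1] for $\rho=0$. The additional transient time $\rho^{2/\varepsilon}n^{(4+\varepsilon)/\varepsilon}$ of [1] is absent.

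The next result shows that the confidence term is optimal, and describes what replaces it beyond the subcritical range.

**Theorem 2.** Let Assumptions 1, 2 and 4 hold. Fix $n$, $W$ and $a,\epsilon>0$, and take $\alpha=a\sqrt{n/T}$. For all sufficiently large $T$:

1. If the noise is subcritical, then $I_T(\epsilon)\asymp nT\epsilon$.
2. If $q=2$ and $\gamma=1$, then $I_T(\epsilon)\asymp(nT)^{3/4}\sqrt\epsilon$.
3. If $q=2$ and $\gamma>1$, then
$$I_T(\epsilon)=\Big(\frac{\theta_\star}{4aL}+o(1)\Big)\sqrt{nT}\log T,$$
where $\theta_\star$ is the unique positive solution of $\frac1n\sum_i\log\cosh(\sqrt\rho\,\sigma_i\theta)=\theta$.
4. If $q>2$, then $I_T(\epsilon)\asymp\sqrt{nT}$.

The factors hidden by $\asymp$ depend only on $q,\gamma,\omega,\sigma,L,\Delta,a$.

**Remark 3.** The regimes have a simple interpretation. For $q=2$ and a large gradient, agent $i$ can push uphill with strength $\sqrt\rho\sigma_i\|\nabla f\|$ with probability $\frac12$.

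- If $\gamma<1$, even a unanimous push does not stop the descent.
- If $\gamma=1$, it holds the gradient in place. Reaching gradient size $B$ costs about $nB^2/\alpha$ in the exponent, and staying there long enough costs about $n\epsilon T/B^2$. Balancing the two gives the power $3/4$.
- If $\gamma>1$, it makes the gradient grow geometrically, so large values have logarithmic cost. The equation for $\theta_\star$ is of the type that determines Kesten's tail index [7].

**Remark 4.** The threshold involves the arithmetic mean of the $\sigma_i$. An agent whose noise far exceeds the gradient is therefore tolerated if the others are quiet enough. The exponent $\sqrt{nT}$, guaranteed in [1] under damped linear growth, holds under *every* undamped power law, and is tight only for $q>2$.

### 4.3 PŁ Costs

We now take $\alpha_t=\frac a{\mu(t+t_0)}$.

**Theorem 3.** Let Assumptions 1–4 hold with subcritical noise. Suppose that $k=a(1-\gamma_0)\ge3$ and $t_0\ge Ca\kappa/p^3$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
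$$Q_T\le\Big(\Delta+\frac{\zeta^2}L\Big)\Big(\frac{t_0}{T+t_0}\Big)^k+\frac{C\sigma^2}\mu\Big(\frac{a^2\kappa+a\log(1/\delta)}{n(T+t_0)}+\frac{a^3\kappa^2}{p^4(T+t_0)^2}\Big).$$

**Remark 5.** For $q<2$ the condition on $a$ reads $a\ge6$, as in [1]. For $k\ge4$ and the smallest permitted $t_0$, the transient time is $\mathcal O(n/p^4)$. The bound of [1] approaches this value only as $a\to\infty$.

**Theorem 4.** Let Assumptions 1–4 hold, and fix $a\ge1$, $t_0\ge28a\kappa/p^2$ and $\epsilon>0$. If $q\le2$, then $I_T^{\rm PL}(\epsilon)=\Theta(T^\beta)$ as $T\to\infty$ with all other parameters fixed, where
$$\beta=\begin{cases}1,&q<2,\\[2pt]\min\Big\{1,\dfrac{2a}{1+2a\gamma}\Big\},&q=2,\ \gamma\le1,\\[8pt]\dfrac{2a}{1+2a+2a\kappa(\gamma-1)},&q=2,\ \gamma>1.\end{cases}$$
If $q>2$, there is an instance on which $Q_T\to\infty$ with positive probability.

**Remark 6.** A bound $\mathcal O\big(\frac{1+\log(1/\delta)}T\big)$ valid for all $\delta$ and $T$ forces $\beta=1$. Within this family of schedules, such a bound is therefore attainable *if and only if* the noise is subcritical. When $\beta<1$, the bad runs in our construction climb during the first $\Theta(T^\beta)$ iterations and have not recovered by time $T$. The condition number appears because they climb along the stiffest direction and descend along the flattest.

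## 5 Conclusion

The relaxed sub-Gaussian condition needs no step-size factor. GT-DSGD keeps its tail exponent $nT$ until the average relative noise reaches one, and we have determined the exponents at and beyond that point. We have not optimized the network dependence of the higher-order terms, or the horizon from which Theorems 2 and 4 apply. Exact constants outside part 3 of Theorem 2 also remain open.

# Appendix

## A Useful Inequalities

**Proposition 1** ([2]; also [1, Lemma 1] with $\rho=0$). If $\mathbb EZ=0$ and $\mathbb E\exp(\|Z\|^2/s^2)\le e$, then $\mathbb Ee^{\langle v,Z\rangle}\le\exp(\frac34s^2\|v\|^2)$ for all $v$.

**Proposition 2** (Ville's inequality). If $N_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E_te^{N_t}\le1$, then with probability at least $1-e^{-\ell}$ we have $\sum_{t\le j}N_t\le\ell$ for all $j$.

By Jensen's inequality, the hypothesis is preserved when $N_t$ is multiplied by an $\mathcal F_t$-measurable factor in $[0,1]$. We also use three consequences of smoothness:
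$$h_t^2\le2LF_t,\qquad G_T\le\frac2T\sum_{t\le T}\Gamma_t,\qquad Q_T\le F_{T+1}+\frac{E_{T+1}^2}{2L}.$$
For the last one, expand $f(x_i^{T+1})$ around $\bar x^{T+1}$. The linear terms cancel on averaging.

## B Technical Results

**Proof of Lemma 1.** Part 1 is Jensen's inequality. Taking $u=s^{-2}$ and applying Proposition 1 gives part 2.

For part 3 we adapt the convexity argument of [19]. Let $u=\|v\|>0$ and $\phi(x)=e^{ux}-\frac xs\sinh(us)$. We bound $\phi$ on three ranges.

- For $|x|\le s$, convexity gives $\phi(x)\le\cosh(us)$.
- For $x>s$, we have $\phi(x)\le e^{ux}-\sinh(us)$.
- For $x<-s$, the inequality $\frac{|x|}s\sinh(us)\le\sinh(u|x|)$ gives $\phi(x)\le\cosh(ux)$.

In all cases $\phi(x)\le\cosh(us)+e^{us}(e^{u(|x|-s)_+}-1)$. Put $m=\mathbb Ee^{u(\|Z\|-s)_+}\ge1$. Since $Z$ is zero-mean and $e^{us}\le2\cosh(us)$,
$$\mathbb Ee^{\langle v,Z\rangle}=\mathbb E\phi(\langle v,Z\rangle/u)\le(2m-1)\cosh(us)\le m^2\cosh(us).$$
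Next, $(\|Z\|-s)_+\le(\|Z\|^2-s^2)_+/(2s)$ and $\mathbb E\exp((\|Z\|^2-s^2)_+/\varsigma^2)\le2$. As $u\varsigma^2/(2s)\le1$, Jensen's inequality gives $m^2\le2^{u\varsigma^2/s}$. This proves part 3.

For part 4, the Cauchy–Schwarz inequality and parts 1–2 give, whenever $0\le us_j^2\le\frac12$,
$$\mathbb E\exp(u\|v+Z_j\|^2)\le\exp\big(u(1+6us_j^2)\|v\|^2+us_j^2\big).$$
Let $u_j=(6n\bar s^2+6\sum_{i\le j}s_i^2)^{-1}$. Then $u_j(1+6u_js_j^2)\le u_{j-1}$ and $\sum_ju_js_j^2\le\frac16$. Integrating out $Z_n,\dots,Z_1$ in turn yields $\mathbb E\exp(u_n\|n\bar Z\|^2)\le e^{1/6}$, where $u_n=1/(12n\bar s^2)$. ∎

## C Analysis Setup

We omit the time index where no confusion arises.

**Proof of Lemma 2.** The first claim holds because $\mathbf e^1=0$ and $\|\mathbf d^1\|_n\le\zeta$. Let $M=W-J$ and $\mathbf r^t=\mathbf g^t-\nabla\mathbf f(\bar x^t)$, so that $\|\mathbf r\|_n\le E+\|\mathbf z\|_n$. Since $J\mathbf d^t=0$, recursion (3) gives
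$$\mathbf e^{t+1}=M\mathbf e^t-\alpha_tM^2(\mathbf d^t+\mathbf r^t),$$
$$\mathbf d^{t+1}=M\mathbf d^t+(W-I)\mathbf r^t+(I-J)\big(\nabla\mathbf f(\bar x^{t+1})-\nabla\mathbf f(\bar x^t)\big).$$
Similar coordinates are used in [13, 14]. We have $\|W-I\|\le2$ and $\|\bar x^{t+1}-\bar x^t\|\le\alpha(h+\|\mathbf r\|_n)$, so $\|\mathbf d^{t+1}\|_n\le\lambda\|\mathbf d\|_n+3(\|\mathbf r\|_n+h)$. Using $\alpha_{t+1}\le\alpha_t$,
$$E_{t+1}\le\lambda L\|\mathbf e\|_n+\big(\lambda+\tfrac p2\big)\tfrac{2\alpha L}p\|\mathbf d\|_n+\tfrac{7\alpha L}p(\|\mathbf r\|_n+h).$$
The first two terms total at most $(1-\frac p2)E$, and $7\alpha L/p\le p/4$. This proves (4). ∎

**Proof of Lemma 3.** Since $\|\bar g-\nabla f(\bar x)-\bar z\|\le E$, smoothness gives

$$F_{t+1}\le F-\alpha h^2+\alpha hE-\alpha\langle\nabla f(\bar x),\bar z\rangle+\tfrac32\alpha^2L\big(h^2+E^2+\|\bar z\|^2\big).\tag{9}$$

Squaring (4) and using convexity,
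$$E_{t+1}^2\le\big(1-\tfrac p4\big)E^2+392\alpha^2L^2p^{-3}\big(\|\mathbf z\|_n^2+h^2\big).$$
Combining these with (5) and $hE\le\nu h^2+E^2/(4\nu)$, we obtain
$$\frac{\Phi_{t+1}-\Phi_t}\alpha\le-(1-4\nu)h^2-\frac{E^2}\nu-\langle\nabla f(\bar x),\bar z\rangle+2\alpha L\|\bar z\|^2+\chi\|\mathbf z\|_n^2.$$
Hölder's inequality and independence give the stated decomposition, with
$$\mathcal L=\frac{1-\iota}n\sum_i\log\mathbb E_t\exp\Big(-\frac{\theta\langle\nabla f(\bar x),z_i\rangle}{1-\iota}\Big),$$
$$\mathcal Q=\frac\iota n\log\mathbb E_t\exp\Big(\frac{n\theta}\iota\big(2\alpha L\|\bar z\|^2+\chi\|\mathbf z\|_n^2\big)\Big).$$

Lemma 1 applies to $z_i$ with $(s,\varsigma)=(s_i,\sigma_i)$. Its parts 2 and 3 give (a) and (b). The first bound in (c) follows from $\|\bar z\|\le\|\mathbf z\|_n$ and part 1, since $3\nu\sigma_i^2\le1$. For the second, separate the two terms by Cauchy–Schwarz. Part 4 and Jensen's inequality bound the first contribution by $24\theta\alpha L\bar s^2/n$, because $48\alpha L\bar s^2\le1$. Part 1 bounds the second by $\theta\chi\bar s^2$. ∎

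**Proof of Lemma 4.** Choose a constant $b\ge1$ with $1+\gamma^2u^q\le b^2+\gamma_0^2u^2$ for all $u\ge0$. In Lemma 3 take
$$s_i=\sigma_i\sqrt{b^2+\gamma_0^2(h+L\|e_i\|)^2}.$$
Using $\gamma_0\ge\frac12$ and $\sqrt{b^2+x^2}\le x+b^2/(2x)$, we have
$$\bar s^2\le C(1+\Gamma),\qquad\frac{h\sigma_i^2}{s_i}\le2\omega,\qquad hs_i\le\sigma_i\big(\gamma_0h^2+\gamma_0hL\|e_i\|+b^2\big).$$

Apply the second bound in (c) when $\Gamma\le1$, and the first otherwise. For small $\nu_0$, this gives $\mathcal Q\le C\theta(\eta+\nu\Gamma)$. Together with (a), it proves (6).

For $\theta\le1/(2\omega)$, bound (b) applies. Since $\log\cosh$ is increasing and 1-Lipschitz on $[0,\infty)$,
$$\mathcal L\le(1-\iota)H\big(\theta h^2/(1-\iota)\big)+C\theta(hE+1).$$
Now $ChE\le C^2\nu h^2+E^2/(4\nu)$ gives (7).

For (8), let $u_0>0$ be a small constant. If $\theta h^2\le u_0$ and $\theta_0$ is small, the last term in (6) is at most $\theta\Gamma/4$. Then (8) follows from $-\frac34\le\gamma_0-1-\frac14$.

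If $\theta h^2>u_0$, use (7) with $\iota=\frac12$. The function $x-\log\cosh x$ is positive and increasing for $x>0$, and $\frac1n\sum_i\sigma_i=1$. Hence $\frac12H(2\theta h^2)\le\gamma_0\theta h^2-2c$ for some $c>0$. Decreasing $\theta_0$ until $C\theta_0\le c$ proves (8). ∎

**A test oracle.** The constructions below use the following noise. Fix a unit vector $\mathsf e$ and a function $v:[0,\infty)\to[0,\infty)$. At a point where $\|\nabla f\|=u$, agent $i$ receives noise $\pm\sigma_iv(u)\mathsf e$ with probability $\pi/2$ each, and zero otherwise, where
$$\pi=\exp\big(-(v(u)^2-\gamma^2u^q)_+\big).$$
Draws are independent. Assumption 4 holds because $1+\pi e^{v(u)^2}\le2e^{\gamma^2u^q}$.

An iteration is *forced* if every agent draws the minus sign. The *cost* of an event is minus the logarithm of its probability. Forcing one iteration thus costs $\log2+(v(u)^2-\gamma^2u^q)_+$ per agent.

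## D Proofs for Non-convex Costs

For $\nu\le\nu_0$, the choice $A_t\equiv8\alpha/(\nu p)$, $\nu_t\equiv\nu$ is admissible whenever $\alpha L\le\nu p^2/60$. It gives

$$\eta=\frac{\alpha L}n+\frac{3200\alpha^2L^2}{\nu p^4},\qquad\Phi_1\le\Delta+\frac{32\alpha^3L^2\zeta^2}{\nu p^3}.\tag{10}$$

**Proof of Theorem 1.** Take a constant $\nu$ with $C\nu\le(1-\gamma_0)/2$ in (8). Then $\Lambda_t(\theta_0)\le\theta_0(-c\Gamma_t+C\eta)$. Apply Proposition 2 to
$$N_t=n\theta_0\big[(\Phi_{t+1}-\Phi_t)/\alpha+c\Gamma_t-C\eta\big].$$
Since $\Phi_{T+1}\ge0$, with probability at least $1-\delta$,
$$c\sum_{t\le T}\Gamma_t\le\frac{\Phi_1}\alpha+CT\eta+\frac{\log(1/\delta)}{n\theta_0}.$$
Substitute (10) and undo the normalization $\sigma=1$. ∎

In the rest of this section, $T$ is large. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed, uniformly over instances.

**Proof of Theorem 2: lower bounds on $I_T$.**

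*Part 1.* Apply Theorem 1 with $\log(1/\delta)=cnT\epsilon$. All other terms tend to zero.

*Part 2.* Take $\nu=T^{-1/3}$. By (10), $\Phi_1/\alpha+T\eta=\mathcal O(\sqrt T)$. Let $R=c_1\sqrt{\epsilon T/(\alpha L)}$, which is of order $T^{3/4}$. Apply Proposition 2 with $\ell=n\theta_0R/2$, using (8) with $\theta=\theta_0$ and $\gamma_0=1$. With probability at least $1-e^{-\ell}$, for all $j\le T$,

$$\frac{\Phi_{j+1}}\alpha+\sum_{t\le j}\big(c\min\{h_t^2,1\}-C\nu h_t^2+2E_t^2\big)\le R.\tag{11}$$

On this event we show by induction that $\Phi_t\le\alpha R$. This holds at $t=1$. If it holds for $t\le j$, then $h_t^2\le V:=2\alpha LR$, so $\min\{h_t^2,1\}\ge h_t^2/V$. Since $V$ is of order $T^{1/4}$, we have $\nu V\to0$. Each summand in (11) is therefore at least $c\Gamma_t/(2V)$, and $\Phi_{j+1}\le\alpha R$ follows.

Taking $j=T$ now gives $G_T\le CVR/T=2Cc_1^2\epsilon$, which is at most $\epsilon$ for small $c_1$. Thus
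$$I_T(\epsilon)\ge n\theta_0R/2=c(nT)^{3/4}\sqrt{\epsilon/(aL)}.$$

*Part 3.* The ratio $H(u)/u$ increases strictly from $0$ to $\gamma>1$, so $\theta_\star$ exists and is unique. Fix $\theta'\in(0,\theta_\star)$. Choose $\iota\in(0,\frac14]$ such that $H(u)\le(1-3\iota)u$ for $0\le u\le\theta'/(1-\iota)$, and a fixed $\nu$ with $C\nu\le\iota$. We claim that, for some $\theta_1\in(0,\min\{\iota,\theta_0\}]$,

$$\Lambda_t(\theta)\le\theta(-\iota\Gamma_t+C\eta)\qquad\text{whenever }\theta\le\theta_1\text{ and }\theta h_t^2\le\theta'.\tag{12}$$

If $h_t^2\ge C/\iota$, this follows from (7). Otherwise it follows from (6), whose last term is then at most $\theta\Gamma_t/2$ for small $\theta_1$.

Define
$$\Psi_t=\frac{\theta'}{2L\theta_1}+\Phi_t+\iota\alpha\sum_{j<t}\Gamma_j,\qquad m=\frac{n\theta'}{2\alpha L}.$$
The value $\theta=\theta'/(2L\Psi_t)$ meets both conditions in (12), and $n\theta/\alpha=m/\Psi_t$. Using $x\le e^{x-1}$,
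$$\mathbb E_t\Psi_{t+1}^m\le\Psi_t^m\,\mathbb E_t\exp\big(m(\Psi_{t+1}-\Psi_t)/\Psi_t\big)\le\Psi_t^me^{Cn\eta}.$$
If $G_T>\epsilon$, then $\Psi_{T+1}\ge\iota\alpha T\epsilon/2$. Since $\Psi_1=\mathcal O(1)$ and $m+T\eta=\mathcal O(\sqrt T)$, Markov's inequality gives
$$I_T(\epsilon)\ge m\log(\alpha T)-\mathcal O(\sqrt T)=\frac{\theta'}{4aL}\sqrt{nT}\log T-\mathcal O(\sqrt T).$$
Finally, let $\theta'\uparrow\theta_\star$.

*Part 4.* Take $\nu=T^{-1/4}$, so that $\Phi_1\le\Delta+o(1)$ and $\alpha T\eta\to a^2L$. Set
$$S(u)=\omega^2\big(1+\gamma^2(u+1)^q\big),\quad K=\Delta+24a^2LS(1)+2,\quad R=\sqrt{2LK},\quad\theta=\frac1{8S(R)}.$$
On the event $\mathcal A_t=\{h_t\le R,\ \sqrt nE_t\le1\}$, we have $\|\nabla f(x_i^t)\|\le h_t+1$ for every $i$. Lemma 3 thus applies with $\iota=\frac12$ and
$$\bar s^2\le S(h_t)\le\min\{S(R),\,S(1)+S(R)h_t^2\}.$$
Its parts (a) and (c) give $\Lambda_t(\theta)\le\theta(-\Gamma_t/2+24\eta S(1))$ on $\mathcal A_t$.

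Apply Proposition 2 to the corresponding increments multiplied by $\mathbf 1_{\mathcal A_t}$. Outside an event of probability $e^{-n\theta/\alpha}$,

$$\Phi_{j+1}+\frac\alpha2\sum_{t\le j}\Gamma_t\le K\qquad\text{for every }j\le T\text{ such that }\mathcal A_1,\dots,\mathcal A_j\text{ hold}.\tag{13}$$

By Markov's inequality, outside a further event of probability $\mathcal O(Te^{-T^{2/3}/\omega^2})$, we have $\|z_i^t\|\le T^{1/3}$ for all $i$ and all $t\le T$ at which $\mathcal A_t$ holds.

Outside these two events, suppose $\mathcal A_1,\dots,\mathcal A_j$ hold. Then (13) gives $h_{j+1}\le R$, and (4) gives $E_{j+1}=\mathcal O(\alpha T^{1/3})=o(1)$. So $\mathcal A_{j+1}$ holds. As $\mathcal A_1$ holds, (13) is valid at $j=T$, and $G_T\le4K/(\alpha T)<\epsilon$. Hence $I_T(\epsilon)\ge\theta\sqrt{nT}/a-\log2$. ∎

**Proof of Theorem 2: upper bounds on $I_T$.** Take $d=1$, $f_i(x)=Lx^2/2$ and the test oracle with $\mathsf e=1$. Then $E_1=0$ and $G_T\ge\frac1T\sum_{t\le T}h_t^2$. While $\bar x^t$ stays non-negative,
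$$h_{t+1}=(1-\alpha L)h_t-\alpha L\bar z^t.$$

*Parts 1 and 2.* Let $x^1=0$ and $v\equiv B$. Force the first
$$N=\lceil1/(\alpha L)\rceil+\lceil5\epsilon T/B^2\rceil$$
iterations. Then $h_t=B(1-(1-\alpha L)^{t-1})$, which is at least $B/2$ for $\lceil1/(\alpha L)\rceil<t\le N$. So $G_T>\epsilon$ provided that $N\le T$, which holds for both choices of $B$ below.

For part 1, take $B^2=\max\{1,10\epsilon\}$. The cost is at most $nN(\log2+B^2)\le11nT\epsilon$.

For part 2, take $B^4=\alpha L\epsilon T$. By (4), $BE_t=\mathcal O(\alpha B^2)=o(1)$. Moreover,
$$\big(B^2-|Lx_i^t|^2\big)_+\le2B(B-h_t)+2BL|e_i^t|.$$
Summing over agents and iterations, the cost is at most
$$n\Big(N+\frac{2B^2}{\alpha L}\Big)\le8(nT)^{3/4}\sqrt{\epsilon/(aL)}.$$

*Part 3.* Let $x^1=\sqrt{2\Delta/L}$ and $v(u)=\gamma u$. Then $z_i^t=-\xi_i^t\gamma\sigma_i|Lx_i^t|$, with independent uniform signs $\xi_i^t$. With $X_t=\frac1n\sum_i\gamma\sigma_i\xi_i^t-1$, we have
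$$h_{t+1}=h_t(1+\alpha LX_t)+\mathcal O(\alpha E_t).$$

We claim that $E_t\le K\alpha h_t$ on every path, for some $K$ independent of $T$. Suppose this holds at time $t$ and $K\alpha\le1$. Then $h_{t+1}\ge(1-C'\alpha)h_t$, and (4) gives $E_{t+1}\le((1-\frac p4)K+C')\alpha h_t$, with $C'$ independent of $K$ and $T$. Taking $K=8C'/p$ closes the induction for large $T$. Consequently,

$$\log h_{t+1}=\log h_t+\alpha LX_t+\mathcal O(\alpha^2).\tag{14}$$

Let $\widetilde{\mathbb P}$ make the signs independent with $\widetilde{\mathbb P}(\xi_i^t=\pm1)\propto e^{\pm\theta_\star\gamma\sigma_i}$. Under this law, $X_t$ has mean $m_\star=H'(\theta_\star)-1$, which is positive by strict convexity. Since $H(\theta_\star)=\theta_\star$, the likelihood ratio of the first $N$ iterations is
$$d\mathbb P/d\widetilde{\mathbb P}=\exp\Big(-n\theta_\star\sum_{t\le N}X_t\Big).$$

Fix $\iota>0$ and take $N=\big\lceil\frac{(1+\iota)\log(\alpha T)}{2\alpha Lm_\star}\big\rceil=o(T)$. By Chebyshev's inequality, the event $|\sum_{t\le N}X_t-m_\star N|\le N^{2/3}$ has $\widetilde{\mathbb P}$-probability tending to one. Its cost under $\mathbb P$ is therefore at most
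$$(1+o(1))\,n\theta_\star m_\star N=(1+\iota+o(1))\frac{\theta_\star}{4aL}\sqrt{nT}\log T.$$
On this event, (14) gives $h_{N+1}^2\ge(\alpha T)^{1+\iota/2}$. It also shows that $h_t$ loses at most a constant factor over the next $\lceil1/\alpha\rceil$ iterations, whatever the signs. Thus $G_T=\Omega((\alpha T)^{\iota/2})$, which exceeds $\epsilon$. Let $\iota\downarrow0$.

*Part 4.* Define $u_\star>0$ by $\frac\gamma\omega u_\star^{q/2}=2u_\star$. Take $x^1=0$ and $v(u)=\max\{2u_\star,\gamma u^{q/2}\}$. Each forced iteration costs at most $n(\log2+4u_\star^2)$. By Jensen's inequality, it has $-\bar z^t\ge\max\{2u_\star,\frac\gamma\omega h_t^{q/2}\}\ge2h_t$. Hence
$$h_{t+1}\ge h_t+\alpha Lu_\star\max\{1,(h_t/u_\star)^{q/2}\}.$$
The level $u_\star$ is reached within $\lceil1/(\alpha L)\rceil$ iterations. Passing from $2^ju_\star$ to $2^{j+1}u_\star$ takes at most $\lceil2^{-j(q/2-1)}/(\alpha L)\rceil$ more. Therefore $h_t^2>\epsilon T$ after $C/(\alpha L)+\mathcal O(\log T)$ iterations, at a total cost of at most $C\sqrt{nT}/(aL)$. ∎

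## E Proofs for PŁ Costs

**Proof of Theorem 3.** Take $\nu$ as in the proof of Theorem 1, and for $t\le T+1$ let
$$A_t=\frac{8\alpha_t}{\nu p}+\frac{(1-p/4)^{T+1-t}}L.$$
The condition on $t_0$ makes this choice admissible and gives $A_t\le2/L$. We then have $\Phi_1\le\Delta+\zeta^2/L$, $Q_T\le\Phi_{T+1}$ and
$$\eta_t\le C\Big(\frac{\alpha_tL}n+\frac{\alpha_t^2L^2}{p^4}+\frac{\alpha_tL(1-p/4)^{T-t}}{p^3}\Big).$$
Assumption 3 implies $\frac{1-\gamma_0}2h_t^2+2E_t^2\ge(1-\gamma_0)\mu\Phi_t$. By (8), we can thus write
$$\Phi_{t+1}=\Big(1-\frac k{t+t_0}\Big)\Phi_t+C\alpha_t\eta_t+\frac{\alpha_t}{n\theta_0}N_t,\qquad\mathbb E_te^{N_t}\le1.$$

Let $w_t=\big(\frac{t+t_0}{T+t_0}\big)^k$. Bernoulli's inequality gives $w_t(1-\frac k{t+t_0})\le w_{t-1}$. Since $k\ge3$, we also have $w_t\alpha_t^j\le\alpha_T^j$ for $j=1,2,3$ and $t\le T$. Multiply the recursion by $w_t$, sum, and apply Proposition 2 to $(w_t\alpha_t/\alpha_T)N_t$. With probability at least $1-\delta$,
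$$\Phi_{T+1}\le w_0\Phi_1+C\Big(\frac{T\alpha_T^2L}n+\frac{T\alpha_T^3L^2+\alpha_T^2L}{p^4}\Big)+\frac{\alpha_T\log(1/\delta)}{n\theta_0}.$$
Substituting $\alpha_T$ and undoing the normalization completes the proof. ∎

In the remaining proofs, constants may depend on all fixed parameters, but not on $T$ or the instance. For $q\le2$, define
$$r=\max\{-1,\,2a(\gamma_0-1)\}\ \text{ if }\gamma_0\le1,\qquad r=2a\kappa(\gamma_0-1)\ \text{ if }\gamma_0>1.$$
Since $a\ge1$, we have $\beta=2a/(1+r+2a)$ in every case.

**Proof of Theorem 4: lower bound on $I_T^{\rm PL}$.** We confine the trajectory below a time-varying envelope, in the spirit of [10].

*Step 1: two drift bounds.* Take $A_t\equiv1/L$ and $\nu_t=400\alpha_tL/p^3$. These are admissible from some fixed time $t_1$ on. We have $\eta_t=\mathcal O(1/t)$, $Q_T\le\Phi_{T+1}$, $\Gamma_t\le2L\Phi_t$ and $h_t^2+2E_t^2\ge2\mu\Phi_t$. For $t\ge t_1$ and $\theta\le\theta_0$, inequalities (8) and (6) give, respectively,

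$$\frac{\alpha_t}\theta\Lambda_t(\theta)\le\Big(\frac rt+\frac C{t^2}\Big)\Phi_t+\frac C{t^2},\tag{15}$$

$$\frac{\alpha_t}\theta\Lambda_t(\theta)\le\Big(-\frac{2a}t+\frac C{t^2}+\frac{C\theta(1+\Phi_t)}t\Big)\Phi_t+\frac C{t^2}.\tag{16}$$

*Step 2: the envelope.* Let $\tau=\lfloor c_2T^\beta\rfloor$, where $c_2\in(0,1]$ is chosen last. If $\beta=1$, set $U_t=\tau/t$ for all $t$. If $\beta<1$, set
$$U_t=\tau t^r\quad(t\le\tau),\qquad U_t=\tau^{1+r}(\tau/t)^{2a}\quad(t\ge\tau).$$
In both cases $U_{T+1}\le c_2$. When $\beta<1$, the ratio $\tau/(tU_t)$ is proportional to $t^{2a-1}$ for $t\ge\tau$, and is $\mathcal O(T^{\beta-1})$ at $t=T$. Hence $\sum_{t=\tau}^T\tau/(t^2U_t)=o(1)$. In both cases, for large $T$, we have $\tau/(tU_t)\le1$ for all $t\le T+1$, and so $\sum_{t\le T}1/(t^2U_t)=o(1)$.

*Step 3: the first iterations.* By Markov's inequality, with probability at least $1-nt_1e^{-\tau}$,
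$$\|z_i^t\|^2\le\sigma_i^2\big(1+\gamma^2\|\nabla f(x_i^t)\|^q+\tau\big)\qquad\text{for all }i\text{ and }t<t_1.$$
Since $q\le2$, inequalities (4) and (9) then give $\Phi_{t+1}\le C(\Phi_t+\tau)$. Writing $Y_t=\Phi_t/U_t$, we obtain $Y_{t_1}\le C_0$, with $C_0$ independent of $c_2$.

*Step 4: confinement.* For $t\ge t_1$ take $\theta=c_3\tau\alpha_t/U_{t+1}$, which is at most $\theta_0$ for small $c_3$. Use (16) if $\beta<1$ and $t\ge\tau$, and (15) otherwise. In either case, the factor $U_t/U_{t+1}$ cancels the leading drift, $-2a/t$ or $r/t$, up to $\mathcal O(t^{-2})$.

Let $K\ge1$. If $Y_t\le K$, the extra coefficient in (16) satisfies
$$\frac{\theta(1+\Phi_t)}t\le Cc_3\Big(\frac\tau{t^2U_t}+\frac{K\tau}{t^2}\Big).$$
For $c_3\le1/K$, its sum over $\tau\le t\le T$ is bounded independently of $K$. Hence, whenever $Y_t\le K$,
$$Y_{t+1}\le(1+\delta_t)Y_t+\delta_t+\frac{N_t}{c_3n\tau},\qquad\mathbb E_te^{N_t}\le1.$$
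Here the $\delta_t\ge0$ are deterministic and $\sum_{t\le T}\delta_t\le C_1$ for large $T$, with $C_1$ independent of $K$, $c_2$ and $c_3$.

Set $K=e^{C_1}(C_0+C_1+1)$ and $\Pi_t=\prod_{j=t_1}^{t-1}(1+\delta_j)\in[1,e^{C_1}]$. By Proposition 2, with probability at least $1-e^{-c_3n\tau}$, all partial sums of $N_t/\Pi_{t+1}$ are at most $c_3n\tau$. On this event and the event of Step 3, induction gives $Y_t/\Pi_t\le C_0+C_1+1$, and thus $Y_t\le K$, for $t_1\le t\le T+1$.

Finally, choose $c_2=\min\{1,\epsilon/K\}$. Then $Q_T\le KU_{T+1}\le\epsilon$ outside an event of probability $nt_1e^{-\tau}+e^{-c_3n\tau}$. So $I_T^{\rm PL}(\epsilon)=\Omega(T^\beta)$. ∎

**Proof of Theorem 4: upper bound on $I_T^{\rm PL}$.** We use identical convex local costs and $x^1=0$, so that $Q_T\ge f(\bar x^{T+1})-f^\star$.

*The case $\beta=1$.* Take $f_i(x)=\mu x^2/2$ and $v\equiv2\sqrt{\mu\epsilon}$, and force all $T$ iterations, at cost $\mathcal O(T)$. Then $h_t\to2\sqrt{\mu\epsilon}$, so $Q_T\ge h_{T+1}^2/(2\mu)>\epsilon$ for large $T$.

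*The case $\beta<1$.* Here $q=2$, $\gamma_0=\gamma$ and $r>-1$. Let $L'=\mu$ if $\gamma\le1$ and $L'=L$ otherwise. Take $d=2$ and $f_i(x)=\frac12(L'[x]_1^2+\mu[x]_2^2)$, and use the test oracle in three stages:

- At $t=1$, use the first coordinate direction and $v\equiv\sqrt\tau$.
- For $2\le t<\tau$, use the first direction and $v(u)=\gamma u$.
- For $\tau\le t<2\tau$, use the second direction and $v(u)=\gamma u$.

Later gradients are exact. Forcing all three stages costs at most $3n\tau$.

Up to time $\tau$, the forced trajectory is $\sqrt\tau$ times a trajectory that does not depend on $\tau$. Along it, $h_2>0$ and $h_{t+1}\ge(1-\alpha_tL)h_t$. By (4),
$$\frac{E_{t+1}}{h_{t+1}}\le\Big(1-\frac p4+\mathcal O(1/t)\Big)\frac{E_t}{h_t}+\mathcal O(1/t),$$
so $E_t/h_t=\mathcal O(1/t)$. It follows that
$$h_{t+1}=h_t\big(1+\alpha_tL'(\gamma-1)\big)+\mathcal O(\alpha_tE_t)=h_t\Big(1+\frac r{2t}+\mathcal O(t^{-2})\Big),$$
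and therefore $h_\tau^2\ge c\tau^{1+r}$.

During the third stage, the first coordinate of $\bar x^t$ shrinks by at most a constant factor, so $h_t\ge ch_\tau$. By Jensen's inequality, each iteration adds at least $\alpha_t\gamma h_t/\omega$ to the second coordinate. These additions also shrink by at most a constant factor within the stage, so $[\bar x^{2\tau}]_2\ge ch_\tau$. The remaining iterations multiply this coordinate by $\prod_{t=2\tau}^T(1-\alpha_t\mu)\ge c(\tau/T)^a$. Thus
$$Q_T\ge c\,\tau^{1+r+2a}\,T^{-2a}.$$
This exceeds $\epsilon$ for $\tau=\lceil CT^\beta\rceil$, and $2\tau\le T$ for large $T$. Hence $I_T^{\rm PL}(\epsilon)=\mathcal O(T^\beta)$.

*The case $q>2$.* Take $f_i(x)=\mu x^2/2$ and a large constant $B$. Forcing the first iteration with a large constant $v$ gives $h_2\ge4B$ with positive probability. For $t\ge2$, let $z_i^t$ be uniform on the symmetric interval of half-length $\sigma_i\gamma|\mu x_i^t|^{q/2}$. This satisfies Assumption 4.

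If $h_t\ge2^tB$, some agent has $|\mu x_i^t|\ge2^tB$. Its noise alone bounds the conditional density of $\mu\bar x^{t+1}$ by $Ct(2^tB)^{-q/2}$. Therefore, on this event,
$$\mathbb P\big(h_{t+1}<2^{t+1}B\mid\mathcal F_t\big)\le Ct(2^tB)^{1-q/2}.$$
For large $B$, these bounds sum to at most $\frac12$. With positive probability we thus have $h_t\ge2^tB$ for all $t\ge2$, and on that event $Q_T\ge h_{T+1}^2/(2\mu)\to\infty$. ∎
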